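# NONLINEAR ICA USING CLASSES MANUFACTURED BY AUGMENTATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear ICA can recover independent sources when the data come in several classes. In their CelebA experiment, Yang et al. (2022) created a second class by mirroring the images. We ask when classes manufactured in this way, by applying a group of transformations to one unlabelled distribution, identify the sources. For volume-preserving models we classify the groups that can do so. The group must act on the sources by permutations and point-wise affine maps, and it must satisfy a dimension inequality of Hall type. These conditions are also sufficient. For finite groups acting in this way, we determine exactly which subsets of the sources can be identified. For concentric Gaussian classes and compact groups, we prove a dichotomy that needs no volume preservation: either all sources are identified or none is. A mirror falls on the negative side as soon as there are three sources. Cyclic shifts fall on the positive side for almost all variances, in every dimension.

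## 1 Introduction

Nonlinear independent component analysis (ICA) seeks independent sources $s$ from observations $x=f(s)$. One distribution of $x$ does not determine them (Hyvärinen & Pajunen, 1999). The usual remedy is to observe several classes that share the mixing function $f$ but have different source distributions.

Class labels are often unavailable. Yang et al. (2022, Appendix F) work around this on CelebA by taking the dataset as one class and its mirror image as another. Their volume-preserving flow then finds interpretable variables, the first two being lighting from the left and lighting from the right.

The same device could produce many more classes. Shifts give thousands, and rotations give infinitely many. If these served as well as real classes, nonlinear ICA would need no labels. But they are all copies of one distribution, and the group permutes them. We determine what this constraint allows. **The contributions are the following.**

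1) We give a necessary and sufficient condition for a group of augmentations to be able to identify all sources (Theorem 1). The group is arbitrary, the sources are nonparametric, and the action of the group on them is not assumed known. Theorem 2 gives the corresponding condition for subsets of the sources under finite signed permutation actions.

2) For concentric Gaussian classes and compact groups, we decide identifiability for every value of the parameters (Theorem 3). Identifying one source forces the identification of all. The positive case gives label-free identifiability in a setting where the standard variability assumptions always fail.

3) We describe what the mirror recipe learns (Theorem 4). Its latent traversals come in pairs that are exact mirror images, with reciprocal variance ratios, apart from those with ratio one.

## 2 Backgrounds

### 2.1 Nonlinear ICA with Observed Classes

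For $n$ sources, Hyvärinen et al. (2019) use $2n+1$ sufficiently different classes. Khemakhem et al. (2020) use $nk+1$ classes for exponential families of order $k$. For Gaussian classes with a common mean, these assumptions, like that of Hyvärinen & Morioka (2016), require the differences between the precision vectors to span $\mathbb R^n$. We show that this never holds for classes manufactured by a compact group.

Fewer classes suffice when each changes a single source (Wendong et al., 2023), or when the mixing is triangular (Montagna & Locatello, 2026). Yang et al. (2022) state that two concentric Gaussian classes suffice under volume preservation. Their argument determines the Jacobian at the common mean, but the global statement fails in dimension three (Section 5.1). Montagna (2025) also determines the Jacobian at the mean from Hessians. Our Lemma 2 starts from such a point and continues to the whole space.

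### 2.2 Existing Uses of Augmentation and Symmetry

Von Kügelgen et al. (2021) identify a block of invariant variables from pairs of augmented views. Smith (2026) obtains individual factors from views grouped by instance. Higgins et al. (2018) define disentanglement through a group action on the latent variables. Ahuja et al. (2022) show that symmetries of the latent mechanisms produce alternative solutions, and the first step of our Theorem 1 is an argument of that kind.

Our estimator uses neither pairs nor a latent mechanism. It only asks for independent coordinates within each augmented copy of the data. We know of no earlier characterization of when this succeeds.

## 3 The Framework

Throughout, $n\ge2$ and all maps are $C^\infty$.

### 3.1 Definition of Generative Model

A *source density* is a smooth positive product density $p(s)=\prod_ip_i(s_i)$ on $\mathbb R^n$ that tends to zero at infinity. The mixing function $f$ is a volume-preserving diffeomorphism from $\mathbb R^n$ onto a Riemannian manifold $\mathcal M$. Let $P$ be the law of $x=f(s)$.

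Let $G$ be a group of volume-preserving diffeomorphisms of $\mathcal M$. For $a\in G$, the *manufactured class* $P_a$ is the law of $a^{-1}(x)$. In source coordinates, the augmentation and the log-density of its class are

$$T_a=f^{-1}\circ a\circ f,\qquad \ell_a=(\log p)\circ T_a. \tag{1}$$

A compact group will mean a compact Lie group, possibly finite, acting smoothly.

### 3.2 Definition of Estimating Model

A *solution* is a volume-preserving diffeomorphism $g:\mathcal M\to\mathbb R^n$ whose components are independent under every $P_a$. The source $s_i$ is *identified* if $f^{-1}$ is a solution and every solution has a component that is an invertible function of $s_i$.

A *Gaussian encoder* is any diffeomorphism $g:\mathcal M\to\mathbb R^n$ such that

$$g_\#P_a=\mathcal N\big(0,\operatorname{diag}(\lambda_1(a),\dots,\lambda_n(a))^{-1}\big)\quad\text{for all }a\in G. \tag{2}$$

We call $\lambda(a)\in\mathbb R^n$ the precision vector of class $a$. The concentric estimating model of Yang et al. corresponds to volume-preserving Gaussian encoders.

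## 4 Theoretical Analysis

All proofs are in Appendix A.

### 4.1 Groups That Can Replace Labels

Call $T_a$ *monomial* if, for some permutation $\pi_a$,

$$(T_as)_{\pi_a(i)}=\alpha_{a,i}s_i+\beta_{a,i},\qquad i=1,\dots,n. \tag{3}$$

The triple $\kappa_i(a)=(\pi_a(i),\alpha_{a,i},\beta_{a,i})$ records what $a$ does to source $i$. Let $W_i$ be the space of real functions on $G$ that depend only on $\kappa_i(a)$, and put

$$r(I)=\dim\sum_{i\in I}W_i,\qquad I\subseteq[n].$$

This dimension may be infinite. A set $I$ is *invariant* if $\pi_a(I)=I$ for all $a$. If the $T_a$ are signed permutations and $I$ is invariant, then $r(I)$ is the dimension of the span of the permutation matrices by which $G$ acts on $\{\pm e_i:i\in I\}$.

**Theorem 1 (identifying all sources).** *For any $f$ and $G$, the following are equivalent.*

*(a) For some source density, all sources are identified.*

*(b) For every source density $p$ and every $\varepsilon>0$, all sources are identified for some source density $\tilde p$ with $\sup|\log\tilde p-\log p|\le\varepsilon$.*

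*(c) Every $T_a$ is monomial, and*

$$|I|\le r(I)\quad\text{for every invariant }I\subseteq[n]. \tag{H}$$

**Remarks.** When manufactured classes identify the sources, every solution is equivariant: an augmentation only permutes, rescales and shifts its components. This happens although the estimator is never told which points are augmentations of each other. Condition (H) shows that the number of useful classes is $r(I)$, which can be far smaller than $|G|$.

For linear augmentations, the criterion can be checked without data.

**Corollary 1.** *If $G$ is compact and all sources are identified, then $G$ is finite. After a point-wise affine change of coordinates, it acts by signed permutations. If $\mathcal M=\mathbb R^n$ and $G\subset GL_n(\mathbb R)$ is compact, then some pair $(f,p)$ has all sources identified if and only if $G$ is linearly conjugate to a signed permutation group satisfying (H).*

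Condition (H) fails as soon as two sources are left unchanged by all augmentations. It is therefore natural to ask for only some of the sources.

**Theorem 2 (identifying some sources).** *Suppose the $T_a$ are signed permutations. For any source density, the identified sources form an invariant set. Given a nonempty invariant set $J$, some source density identifies every source in $J$ if and only if (H) holds or*

$$|I|<r(I)\quad\text{for every nonempty invariant }I\subseteq J. \tag{H'}$$

### 4.2 Concentric Gaussian Classes

For compact $G$, call a Gaussian encoder *normalized* if $\int_G\lambda_i(a)\,da=1$ for all $i$, where $da$ is the Haar probability measure. Rescaling the components achieves this. In the next theorem, neither $G$ nor the encoders need preserve volume.

**Theorem 3 (all or nothing).** *Let $G$ be compact, and let $P$ be a distribution with a normalized Gaussian encoder $g$. Then the vectors $\lambda(a)$ are rearrangements of one another, and one of the following holds.*

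*(A) They span $\mathbb R^n$. Every Gaussian encoder equals $g$ up to permutation and scaling. The maps $g\circ a\circ g^{-1}$ are signed permutations and act transitively on the coordinates.*

*(B) They do not span $\mathbb R^n$. For every $i$ there is a volume-preserving diffeomorphism $h$ such that $h\circ g$ satisfies Eq. 2 with the same precisions, and no component of $h\circ g$ is a function of $g_i$ alone.*

**Remarks.** Observed classes have no such dichotomy, since two classes that differ in one variance single out that source.

Case (A) is typical for a transitive signed permutation action. The permuted copies of $e_1$ span $\mathbb R^n$, so a suitable minor is a nonzero polynomial in the precision vector. Hence the permuted copies of almost every precision vector span $\mathbb R^n$.

The differences $\lambda(a)-\lambda(\mathrm{id})$ have coordinate sum zero. So the variability assumptions of Section 2.1 fail even in case (A), however large $G$ is.

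### 4.3 The Mirror

Let $G=\{\mathrm{id},\tau\}$, where $\tau$ is a volume-preserving involution. For a Gaussian encoder $g$, let $V_\rho$ be the span of the $e_i$ whose variance ratio $\lambda_i(\mathrm{id})/\lambda_i(\tau)$ equals $\rho$. The $i$-th *traversal* is the curve $t\mapsto g^{-1}(te_i)$.

**Theorem 4 (the mirror recipe).**

*(a) A distribution $P$ has a volume-preserving Gaussian encoder if and only if some volume-preserving diffeomorphism $\mathcal M\to\mathbb R^n$ makes $\tau$ linear and makes $P$ a centred Gaussian with some positive definite covariance.*

*(b) For every such encoder, $g\circ\tau\circ g^{-1}$ maps $V_\rho$ onto $V_{1/\rho}$. If $V_\rho=\mathbb Re_i$, then $V_{1/\rho}=\mathbb Re_j$ for some $j$, and there is a constant $c\ne0$ with*

$$\tau\big(g^{-1}(te_i)\big)=g^{-1}(c\,te_j)\quad\text{for all }t.$$

**Remarks.** By (a), a perfect fit is no evidence that the generating factors are independent. Any correlated centred Gaussian on which the mirror acts linearly can be fitted exactly. By (b), a traversal that the mirror maps to itself has variance ratio one.

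## 5 Examples

### 5.1 The CelebA Recipe

Since $r(I)\le|G|$, a mirror can identify all sources only when $n=2$. If $n\ge3$ and the mirror acts by a signed permutation, Theorem 2 allows at most one identified source, and that source must change sign under the mirror. With concentric Gaussian classes, Theorem 3 allows none.

For an explicit case, let $f$ be the identity on $\mathbb R^3$ and let $\tau$ reverse the order of the coordinates. Take precisions $(1,2,3)$, so that the mirrored class has precisions $(3,2,1)$. Consider the Euler top

$$\dot s=(s_2s_3,\,-2s_1s_3,\,s_1s_2).$$

Its flow preserves volume and both densities. For small positive times it fixes the axes but is not the identity, so it is not a permuted point-wise map.

The variance ratios are $1/3$, $1$ and $3$, so this example contradicts Theorems 1 and 2 of Yang et al. as stated. Their Lemma 1 places the image of the expansion point at the origin, and the remark after it also places the mean there. The two normalizations are compatible only at the mean.

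Theorem 4 suggests a reading of their Figure 8, although a trained flow fits only approximately. Left and right lighting look like a pair with ratios $\rho$ and $1/\rho$. Skin colour, background brightness and grin are mirror-symmetric attributes. If their traversals are symmetric, all three have ratio one, so their separation cannot come from distinct variance ratios.

### 5.2 Other Augmentations

**Cyclic shifts.** Let $f$ commute with cyclic shifts of the coordinates, as a circular convolutional flow does. Let the sources be centred Gaussians with position-dependent precisions. The vectors $\lambda(a)$ form a circulant matrix. So case (A) holds exactly when the discrete Fourier transform of the precision vector has no zero. Adding one shift-invariant source makes every source unidentifiable, for every source density, by Theorem 2.

**Rotations.** A full circle of rotations never identifies all sources, by Corollary 1. The group of flips and quarter turns can do so only if $n\le8$.

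**Permuting objects.** Let the symmetric group permute $k\ge3$ objects with $m$ attributes each. Permutation matrices of order $k$ span a space of dimension $(k-1)^2+1$. So (H) reads $km\le(k-1)^2+1$, that is, $m\le k-2$. With ten objects, the $10!$ classes can identify 80 sources but never 90.

## 6 Conclusion

Augmentations can replace labels in volume-preserving nonlinear ICA exactly when they act monomially on the sources and satisfy (H). For concentric Gaussian classes and compact groups, they must also move every source to every other, and otherwise no source is identified.

These results concern exact fits to population distributions. Theorem 1 provides a dense set of identifiable source densities, and we do not claim that this set is open or generic. A criterion for each individual non-Gaussian density remains to be found.

## A Proofs

We use two classical results.

**Rado's theorem** (Rado, 1942; Perfect, 1969). Let $A_1,\dots,A_n$ be nonempty subsets of a vector space. Define the *deficiency* of $I\subseteq[n]$ as $|I|-\dim\operatorname{span}\bigcup_{i\in I}A_i$, and let $d\ge0$ be its maximum. Then the largest rank of a family $x_1\in A_1,\dots,x_n\in A_n$ is $n-d$.

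Dimension is submodular, so the sets of maximal deficiency are closed under intersection. There is therefore a smallest such set, and every permutation that preserves the deficiency preserves this set.

**Carleman's theorem** (1927). Every continuous real function on $\mathbb R$ is a uniform limit of real-analytic functions.

### A.1 Lemmas on Euclidean Space

The first lemma uses the vector fields of Nambu (1973). Buchholz et al. (2022; 2023) used divergence-free fields to construct spurious ICA solutions.

**Lemma 1.** *Let $(\ell_a)$ be a nonempty family of smooth functions on $\mathbb R^n$, each tending to $-\infty$ at infinity. Let $s^0$ be a point where the span of their gradients has maximal dimension. Suppose $\xi$ is orthogonal to all $\nabla\ell_a(s^0)$ and $\xi_i\neq0$. Then some volume-preserving diffeomorphism $h$ preserves every $\ell_a$ and has no component that is a function of $s_i$ alone.*

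**Proof.** Let $q\ge1$ be the maximal dimension. Choose $F_1,\dots,F_q$ among the $\ell_a$, and linear functions $F_{q+1},\dots,F_{n-1}$, so that their gradients at $s^0$ form a basis of $\xi^\perp$. Define a vector field $v$ by

$$v\cdot\eta=\det(\nabla F_1,\dots,\nabla F_{n-1},\eta).$$

It is divergence-free because $dF_1\wedge\dots\wedge dF_{n-1}$ is closed. By maximality of $q$, we have $v\cdot\nabla\ell_a=0$ everywhere, for every $a$. Also $v(s^0)$ is a nonzero multiple of $\xi$.

Take a compactly supported smooth $\chi$ with $\chi(F_1(s^0))=1$. The field $\chi(F_1)v$ has the same properties and has compact support. Its flow $h$ at a small positive time preserves volume and all $\ell_a$, and $h_i(s^0)\ne s_i^0$.

Suppose $h_j(s)=\psi(s_i)$. Then $s_j=\psi(s_i)$ outside a compact set. Since $n\ge2$, this forces $j=i$ and $\psi=\mathrm{id}$, a contradiction. □

Call a map *additive* if it is a sum of functions of single coordinates.

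**Lemma 2.** *Let $L(s)=\sum_{i=1}^m\gamma_i(s_i)$, where the $\gamma_i:\mathbb R\to\mathbb R^m$ are real-analytic and $\gamma_i'(0)=0$. Suppose the vectors $w_i=\gamma_i''(0)$ are linearly independent. If $k$ is a diffeomorphism of $\mathbb R^m$ and $L\circ k$ is additive, then $k$ is a permutation composed with a point-wise map.*

**Proof.** After translations, $k(0)=0$ and $\gamma_i(0)=0$. Write $L\circ k=\sum_j\tilde\gamma_j(z_j)$ with $\tilde\gamma_j(0)=0$. Write $\gamma_i'(t)=t\,\omega_i(t)$, so that $\omega_i$ is analytic and $\omega_i(0)=w_i$.

*Step 1: axes go to axes.* Since $DL(0)=0$, all $\tilde\gamma_j'(0)$ vanish. So $D(L\circ k)$ has rank at most one on each axis. Fix $j$ and put $y(t)=k(te_j)$. Then $DL(y(t))$ has rank at most one, which gives

$$y_i\,y_l\;\omega_i(y_i)\wedge\omega_l(y_l)=0\qquad(i\ne l). \tag{4}$$

Choose $i$ with $y_i'(0)\ne0$. The wedge products are nonzero near $t=0$, so all $y_l$ with $l\neq i$ vanish near $0$.

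Suppose the maximal interval around $0$ on which they all vanish has a finite endpoint $t_0$. There they vanish to infinite order, so $y_i'(t_0)\ne0$. The function $u\mapsto u\,\omega_i(u)\wedge w_l$ is analytic and not identically zero. Hence $y_i\,\omega_i(y_i)\wedge w_l$ vanishes to at most finite order at $t_0$.

Replacing $w_l$ by $\omega_l(y_l)$ does not change its Taylor series at $t_0$. So $y_i\,\omega_i(y_i)\wedge\omega_l(y_l)$ is nonzero on a punctured neighbourhood of $t_0$. By Eq. 4, $y_l=0$ there, contradicting maximality.

Thus $k$ maps each axis into an axis. Since $Dk(0)$ is invertible, we may permute coordinates so that $k(te_j)=\psi_j(t)e_j$. Each $\psi_j$ is proper with nonzero derivative, hence a diffeomorphism of $\mathbb R$. Also $\tilde\gamma_j=\gamma_j\circ\psi_j$. With $\psi=(\psi_1,\dots,\psi_m)$, the map $\phi=k\circ\psi^{-1}$ satisfies

$$L\circ\phi=L,\qquad\phi(0)=0,\qquad D\phi(0)=I.$$

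*Step 2: $\phi$ is the identity.* Fix $\theta$ with no zero coordinate. Let $\delta(t)=\phi(t\theta)-t\theta$, and let $\sigma(t)$ be the least singular value of $DL(t\theta)$. Applying Taylor's formula to $L(t\theta+\delta)=L(t\theta)$ gives, on every bounded interval,

$$\sigma(t)|\delta(t)|\le C|\delta(t)|^2. \tag{5}$$

The columns of $DL(t\theta)$ are $t\theta_i\omega_i(t\theta_i)$, so $\sigma(t)\ge c|t|$ near $0$. Since $\delta(t)=O(t^2)$, Eq. 5 gives $\delta=0$ near $0$.

Suppose the maximal interval around $0$ on which $\delta=0$ has a finite endpoint $t_0$. Then $\delta$ vanishes to infinite order at $t_0$. But $\det DL(t\theta)$ is analytic and not identically zero, so $\sigma(t)\ge c|t-t_0|^N$ near $t_0$ for some $N$. Eq. 5 again gives $\delta=0$ near $t_0$, a contradiction. So $\phi$ is the identity on a dense union of lines, and hence everywhere. □

**Lemma 3.** *Let $L$ be as in Lemma 2, and let $k:\mathbb R^n\to\mathbb R^m$ consist of $m$ components of a diffeomorphism of $\mathbb R^n$. If $L\circ k$ is additive, then each $k_i$ is an invertible function of one coordinate.*

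**Proof.** The map $k$ is a surjective submersion whose fibres are diffeomorphic to $\mathbb R^{n-m}$. Write $L\circ k=\sum_j\tilde\gamma_j(z_j)$. The zero set of its derivative is

$$k^{-1}\{DL=0\}=\prod_j\{\tilde\gamma_j'=0\}.$$

The origin is an isolated zero of $DL$, so $k^{-1}(0)$ is a connected component of this set. It is therefore a product of closed intervals. It is also a manifold of dimension $n-m$ without boundary, so $n-m$ of the intervals equal $\mathbb R$.

For those indices $j$, we have $DL(k)\,\partial_jk=0$. Since $DL$ is invertible on a dense set and $k$ is open, $\partial_jk=0$ everywhere. So $k$ is a surjective local diffeomorphism in the other $m$ coordinates. It is injective in them because its fibres are connected. Lemma 2 now applies. □

**Lemma 4.** *Suppose all $T_a$ are monomial. Let $J$ be invariant, let $A\subseteq G$ be finite, and let $w_i\in W_i$ for $i\in J$. The functions $\log p_j$, $j\in J$, of any source density can be changed by a uniformly arbitrarily small amount so that they become real-analytic and, at some point $t$,*

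$$\partial_i\ell_a(t)=0,\qquad\partial_i^2\ell_a(t)=w_i(a)\qquad(i\in J,\ a\in A).$$

**Proof.** By Eq. 3, the condition for $(i,a)$ prescribes the first two derivatives of $\log p_{\pi_a(i)}$ at $\alpha_{a,i}t_i+\beta_{a,i}$. The required values are $0$ and $w_i(a)/\alpha_{a,i}^2$.

For $t$ outside finitely many hyperplanes, two conditions concern the same function at the same point only if they have the same $i$ and the same $\kappa_i(a)$. In that case they agree. So it remains to prescribe two derivatives of each $\log p_j$ at finitely many distinct points $u_l$.

First make $\log p_j$ analytic using Carleman's theorem. Then add

$$\sum_l\Big(b_l(u-u_l)+\tfrac12b_l'(u-u_l)^2\Big)e^{-N(u-u_l)^2}.$$

As $N\to\infty$, the matrix of the linear system for $(b_l,b_l')$ tends to the identity. So the coefficients stay bounded, and the added function is $O(N^{-1/2})$ uniformly. Normalizing the density adds only a small constant. □

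### A.2 Theorems on the Data Manifold

Suppose the action is monomial. Let $c_i(s_i)$ be the function $a\mapsto\partial_i\ell_a(s)$ on $G$. By Eq. 3, it depends only on $s_i$ and belongs to $W_i$. The linear relations $\sum_i\xi_ic_i(s_i)=0$ are exactly the vectors $\xi$ orthogonal to all $\nabla\ell_a(s)$. Applying Lemma 1 and considering the solution $h\circ f^{-1}$ gives:

($*$) *At a point where $c_1,\dots,c_n$ have maximal rank, no linear relation among them involves an identified source.*

Write $R_bw(a)=w(ab)$ for right translation. The values $\kappa_i(ab)$ and $\kappa_{\pi_b(i)}(a)$ determine each other, so $R_bW_i=W_{\pi_b(i)}$. Hence $r(\pi_bI)=r(I)$, and the smallest set of maximal deficiency is invariant. Therefore (H) implies $|I|\le r(I)$ for all $I$.

Each $W_i$ contains the constant function $\mathbf 1$. The same argument modulo $\mathbf 1$ extends (H′) to all nonempty $I\subseteq J$.

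**Proof of Theorem 1.** Clearly (b) implies (a).

Assume (a). The group permutes the classes, so $f^{-1}\circ a$ is a solution for each $a$. Hence $T_a$ is a permutation composed with point-wise maps $\psi_i$. Volume preservation gives $\prod_i|\psi_i'(s_i)|=1$ for all $s$, so every $\psi_i$ is affine. By ($*$), the $c_i\in W_i$ are linearly independent at some point. This gives (H), and so (c).

Assume (c). Monomial maps preserve independence, so $f^{-1}$ is a solution for every source density. Rado's theorem gives linearly independent $w_i\in W_i$. Choose $a_1,\dots,a_n$ such that the matrix $(w_i(a_u))$ is invertible, and apply Lemma 4 with $J=[n]$. After moving $t$ to the origin, $L=(\ell_{a_1},\dots,\ell_{a_n})$ satisfies the hypotheses of Lemma 2.

Let $g$ be any solution and put $k=(g\circ f)^{-1}$. Since $k$ preserves volume, the log-density of $g_\#P_a$ is $\ell_a\circ k$. This function is additive by independence. Lemma 2 shows that all sources are identified, which proves (b). □

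**Proof of Corollary 1.** By Theorem 1 the $T_a$ are monomial. The point $\int T_a(0)\,da$ is fixed, and we move it to the origin. Then $\int|T_as|^2da$ is an invariant positive diagonal quadratic form. After rescaling, the $T_a$ are orthogonal and monomial, so they are signed permutations. These changes of coordinates do not alter the spaces $W_i$.

If $G$ is linear, differentiating $f\circ T_a=a\circ f$ at the fixed point gives the linear conjugacy. Conversely, scale a conjugating matrix to have determinant $\pm1$, take it as $f$, and apply Theorem 1. □

**Proof of Theorem 2.** Suppose $s_i$ is identified and $g$ is a solution. Then $g\circ a$ is also a solution, so one of its components is an invertible function of $s_i$. The same component of $g$ is an invertible function of $s_{\pi_a(i)}$. This proves invariance.

*Sufficiency.* Under (H), use Theorem 1. Under (H′), Rado's theorem gives $w_i\in W_i$, $i\in J$, that are independent modulo $\mathbf 1$. Let $m=|J|$, and choose $a_1,\dots,a_m$ such that $(w_i(a_u)-w_i(\mathrm{id}))$ is invertible.

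Apply Lemma 4 to the standard Gaussian density with $A=\{\mathrm{id},a_1,\dots,a_m\}$. The sources outside $J$ have the same law in every class. So $L=(\ell_{a_u}-\ell_{\mathrm{id}})_{u\le m}$ depends only on the sources in $J$. After a translation it satisfies the hypotheses of Lemma 2. For any solution $g$, Lemma 3 applies to the components of $(g\circ f)^{-1}$ indexed by $J$, and shows that these sources are identified.

*Necessity.* Suppose the sources in $J$ are identified and (H) fails. Apply Rado's theorem to the sets $A_i=\{c_i(t):t\in\mathbb R\}\subseteq W_i$. Their maximal deficiency is some $d\ge1$. Let $K$ be the smallest set attaining it, and let $U=\operatorname{span}\bigcup_{l\in K}A_l$.

First, $K\cap J=\emptyset$. If $i\in K$, every subset of $[n]\setminus\{i\}$ has deficiency at most $d-1$. So the functions $c_l$, $l\ne i$, reach the maximal rank $n-d$ at some point. There $c_i$ is a combination of them, and by ($*$), $s_i$ is not identified.

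Second, $\mathbf 1\in U$. The identity $\ell_{ab}=\ell_a\circ T_b$ gives $R_b\operatorname{span}A_i=\operatorname{span}A_{\pi_b(i)}$. So $K$ is invariant, and $U$ is invariant under all $R_b$. For $l\in K$, the average of $R_bc_l(t)$ over $b$ therefore lies in $U$. It is the constant function with value $\partial_l\bar\ell$, where $\bar\ell=|G|^{-1}\sum_a\ell_a$. This value is nonzero for some $t$, because $\bar\ell\to-\infty$ at infinity.

Now take a point of rank $n-d$. The $c_l$ with $l\in K$ have rank at least $|K|-d=\dim U$ there, so their span is $U$ and contains $\mathbf 1$. By ($*$), the function $\mathbf 1$ and the $c_i$, $i\in J$, are linearly independent. Hence $r(I)\ge|I|+1$ for every nonempty $I\subseteq J$. □

**Proof of Theorem 3.** *Step 1: the functions $\lambda_i$ do not depend on the encoder.* Let $\nu$ be the probability measure on $\mathcal M$ whose density is proportional to the geometric mean, over $G$, of the densities of the $P_a$. The Jacobian factor is common to all classes, so every normalized Gaussian encoder sends $\nu$ to the standard Gaussian. In the coordinates $s=g(x)$,

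$$\Lambda_a:=\log\frac{dP_a}{d\nu}=\frac12\sum_i\big(\log\lambda_i(a)-(\lambda_i(a)-1)s_i^2\big). \tag{6}$$

For finitely supported coefficients $\theta=(\theta_a)$, put $u_i=\sum_a\theta_a(\lambda_i(a)-1)$. For $k\ge2$, the $k$-th cumulant of $\sum_a\theta_a\Lambda_a$ under $\nu$ is $\frac12(-1)^k(k-1)!\sum_iu_i^k$. These power sums determine the measure $\sum_iu_i^2\delta_{u_i}$, and hence the multiset $\{u_1,\dots,u_n\}$.

So for two normalized encoders and each $\theta$, some permutation matches their lists $(u_i)$. A real vector space is not a finite union of proper subspaces, so one permutation works for all $\theta$. The two encoders therefore have the same functions $\lambda_i$, up to order.

The normalized encoder $g\circ b^{-1}$ has precision vectors $\lambda(ab)$. Hence there are permutation matrices $\Pi_b$ with

$$\lambda(ab)=\Pi_b\lambda(a)\quad\text{for all }a. \tag{7}$$

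This proves the rearrangement claim. With the normalization, it also gives $\sum_i\lambda_i(a)=n$.

*Step 2: the dichotomy.* Let $E$ be the span of the $\lambda(a)$, and suppose $e_i=\sum_a\theta_a\lambda(a)$ for some $i$. By Eq. 7, every basis vector $\Pi_be_i$ lies in $E$, and

$$\int_G\Pi_be_i\,db=\Big(\sum_a\theta_a\Big)(1,\dots,1).$$

The left side has coordinate sum one. So all its coordinates are positive, and every basis vector occurs as some $\Pi_be_i$. In particular $E=\mathbb R^n$.

If $E\ne\mathbb R^n$, then no $e_i$ lies in $E$. So for each $i$ there is $\xi\perp E$ with $\xi_i\ne0$. The gradients of the Gaussian log-densities span $\operatorname{diag}(s)E$ at the point $s$. Lemma 1 at $s^0=(1,\dots,1)$ gives (B).

*Step 3: uniqueness when $E=\mathbb R^n$.* Let $\tilde g$ be another normalized Gaussian encoder, ordered to have the same functions $\lambda_i$, and let $h=\tilde g\circ g^{-1}$. Then $h$ preserves the standard Gaussian measure $\varphi(s)\,ds$ and the right side of Eq. 6.

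The vectors $\lambda(a)-(1,\dots,1)$ span the hyperplane of sum zero. So $h$ preserves each function $y_j=s_j^2-s_n^2$, $j<n$. Hence it preserves, up to sign, the vector field $v$ defined by

$$\iota_v(\varphi\,ds)=dy_1\wedge\dots\wedge dy_{n-1}.$$

Computing minors gives $|v_i|=2^{n-1}\varphi^{-1}\prod_{j\ne i}|s_j|$.

Take a point at which a single coordinate $s_i$ has the smallest absolute value. The level set of $y$ through it consists of the $2^{n-1}$ disjoint curves

$$s_i=t\in\mathbb R,\qquad s_j=\pm\sqrt{t^2+d_j}\quad(j\ne i),$$

with constants $d_j>0$. On each of them, $|v_i|$ equals the same even function

$$F(t)=Ce^{nt^2/2}\prod_{j\ne i}\sqrt{t^2+d_j}.$$

The map $h$ sends each curve onto one of these curves. It acts on the parameter by a diffeomorphism $\psi$ of $\mathbb R$ satisfying $|\psi'|F=F\circ\psi$. So $\psi$ preserves the measure $dt/F(t)$, which is finite, even and has positive density. As $\psi$ is monotone, $\psi(t)=\pm t$.

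Thus $h_j(s)^2=s_j^2$ for all $j$ on a dense set, and hence everywhere. By smoothness, $h$ is a fixed change of signs. Applying this to $\tilde g=g\circ b^{-1}$ shows that $g\circ b^{-1}\circ g^{-1}$ equals $\Pi_b$ up to signs. Step 2 gives transitivity. □

**Proof of Theorem 4.** Let $g$ be a volume-preserving Gaussian encoder. Put

$$T=g\circ\tau\circ g^{-1},\qquad Q(s)=\sum_i\lambda_i(\mathrm{id})s_i^2,\qquad Q'(s)=\sum_i\lambda_i(\tau)s_i^2.$$

The map $T$ exchanges the two densities, so their maxima are equal. Hence $Q\circ T=Q'$, $Q'\circ T=Q$ and $T(0)=0$.

(b) The space $V_\rho$ is the critical set of $Q-\rho Q'$, and

$$(Q-\rho^{-1}Q')\circ T=-\rho^{-1}(Q-\rho Q').$$

So $T$ maps $V_\rho$ diffeomorphically onto $V_{1/\rho}$. If these spaces are lines, write $T(te_i)=\psi(t)e_j$. The identity $Q\circ T=Q'$ gives $\psi(t)^2=c^2t^2$, so the diffeomorphism $\psi$ is linear.

(a) We use a deformation argument in the spirit of Palais & Stewart (1960), arranged to preserve the density. Put $T^t(s)=T(ts)/t$ for $0<t\le1$, and $T^0=DT(0)$. This is a smooth family of volume-preserving involutions with $Q\circ T^t=Q'$.

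The field $X^t=(\partial_tT^t)\circ T^t$ is therefore divergence-free and tangent to the level sets of $Q$. Differentiating $T^t\circ T^t=\mathrm{id}$ gives $T^t_*X^t=-X^t$.

Let $h_t$ be the flow of $X^t/2$ with $h_0=\mathrm{id}$. It exists on $[0,1]$ because the level sets of $Q$ are compact, and it preserves volume and $Q$. The curve $t\mapsto T^t(h_t(s))$ has velocity $X^t+T^t_*X^t/2=X^t/2$ and starts at $T^0s$. By uniqueness of solutions, $T\circ h_1=h_1\circ T^0$. So $h_1^{-1}\circ g$ makes $\tau$ linear and keeps $P$ a centred Gaussian.

Conversely, in such coordinates both classes are centred Gaussians. Two positive definite covariance matrices can be diagonalized simultaneously by a linear map of determinant $\pm1$. Composing with this map gives a volume-preserving Gaussian encoder. □
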